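\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sP}{\mathcal P}
\newcommand{\J}{\mathcal J}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Worst-Case Optimal Actuator Placement on a Lightly Damped Hinged Beam via Lattice Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the placement of $m$ point actuators of fixed total gain on a uniform hinged Euler--Bernoulli beam. The criterion is the worst-case linear quadratic cost with the energy as state weight, and the damping parameter $\zeta$ tends to zero. For structural damping, we prove that the problem reduces to finding the densest lattice packing of spheres in dimension $m+1$. Hermite's constant determines the optimal cost up to a bounded error, and a lattice built from any optimal design approaches the set of densest lattices. A leading-order analogue holds for Kelvin--Voigt damping. For structural damping, and for one actuator with Kelvin--Voigt damping, uniqueness of the minimizer up to symmetry fails along a sequence $\zeta\to0$, whatever fixed continuous penalty is added. For one actuator and structural damping, the optimal locations are approximated by means of the roots of $r^2+r+1\equiv0 \pmod N$, and they accumulate at every point of the beam. The main tool is a modal decoupling estimate for the norm of the Riccati operator that does not require a small gain.
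\end{abstract}

\maketitle

\section{Introduction}

This work asks what the optimal placement of control devices looks like, and whether it is unique, when the system is only weakly stable. We answer these questions for a standard test problem of the subject, the uniform hinged beam. Let $L=-\pi^{-2}\partial_x^2$ on $L^2(0,1)$ with Dirichlet conditions, and consider
\begin{equation}\label{eqn: beam}
w_{tt}+2\zeta L^{\nu/2}w_t+L^2w=\sum_{i=1}^m\sqrt{g_i}\,u_i(t)\,\delta_{\xi_i},
\qquad 0<\zeta\le1,\quad 1<\nu\le4 .
\end{equation}
The exponent $\nu=2$ gives structural damping, in which every mode has the damping ratio $\zeta$, and $\nu=4$ gives Kelvin--Voigt damping. A design consists of locations and gains,
$$
p=(\xi,g)\in\sP:=[0,1]^m\times\Big\{g\in[0,\infty)^m:\ \sum_i g_i=\gamma\Big\}.
$$
The state is $z=(Lw,w_t)\in H:=L^2(0,1)\times L^2(0,1)$, and the Riccati operator $\bX_\zeta(p)$ is defined by
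$$
(z_0,\bX_\zeta(p)z_0)_H=\inf_{u\in L^2(\R_+;\R^m)}\int_0^\infty\big(\norm{z(t)}_H^2+|u(t)|^2\big)\,dt,\qquad z(0)=z_0 .
$$
We minimize the weighted trace for the least favorable initial state,
$$
\J_\zeta(p):=\sup_{\norm{z_0}_H=1}\trace\big(\bX_\zeta(p)\,z_0\otimes z_0\big)=\norm{\bX_\zeta(p)} .
$$

The existence and approximation of optimal locations for the worst-case criterion were studied by Morris \cite{morris}; see \cite{morrisyang} for placement on structures. Less is known about uniqueness. For finite-dimensional design, Belabbas \cite{belabbas} proves generic uniqueness at small gain. Our starting point is the work of Cheung \cite{cheung}, who constrains the total gain of the devices by a trace condition and seeks uniqueness through a contraction argument. That argument needs either a large penalty or a large decay rate of the uncontrolled system. Our constraint is the analogue of his for point actuators, and our regime is the opposite one, which is the usual one for flexible structures.

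There are earlier signs that this regime is delicate. Optimal actuators for truncated wave equations exhibit spillover \cite{hebrard}, and computed optimal actuator shapes on a beam stop converging when the Kelvin--Voigt damping is removed \cite{ekms}. The performance of a given point actuator is known to depend on the Diophantine properties of its location \cite{ammaritucsnak,ammarisini}. For certain decay rate criteria, the midpoint is the best location of one damper \cite{aht,ammarisaidi}. Recent work develops numerical methods for dampers on strings \cite{tambaca}, descent methods for parabolic problems \cite{azmi}, and rank obstructions in finite dimensions \cite{trelat}. We are not aware of a previous determination of the optimal value or of the minimizers of $\J_\zeta$, even for $m=1$.

The first problem we study is the placement of several actuators. Fix $m$ and $\gamma$. For structural damping we prove in Theorem \ref{theorem: packing} that
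\begin{equation}\label{eqn: headline}
\min_{p\in\sP}\J_\zeta(p)=\left[2\zeta\left(\frac{\pi^2\gamma}{m}\right)^{m}h_{m+1}^{\,m+1}\right]^{-1/(2m+1)}+O(1)
\qquad\text{as }\zeta\to0,
\end{equation}
where $h_n$ is Hermite's constant in dimension $n$. The optimal gains become equal, and a lattice in $\R^{m+1}$ attached to the optimal design approaches the set of densest lattice packings. Thus one actuator produces the hexagonal lattice, seven produce $E_8$, and twenty-three produce the Leech lattice. Conversely, a densest lattice yields an explicit design that attains \eqref{eqn: headline}. For the other exponents $\nu$ we obtain the leading term, with the ball replaced by another convex body.

When $\nu=2$ or $m=1$, we deduce in Theorem \ref{theorem: nonuniqueness} that no fixed continuous penalty makes the minimizer unique up to symmetry for all small $\zeta$. When $\nu=2$, there are also at least $c\,\zeta^{-m(m+1)/(2m+1)}$ local minimizers.

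The second problem is to locate a single optimal actuator under structural damping. Theorem \ref{theorem: single} shows that, for small $\zeta$, it lies within $O(\zeta)$ of a point
$$
\frac{2r+1}{2N},\qquad r^2+r+1\equiv0\pmod N,\qquad N\sim\left(\frac{9\pi^2\gamma}{64\zeta^2}\right)^{1/3}.
$$
The optimal locations do not converge as $\zeta\to0$. Along an explicit sequence of damping ratios they are uniformly distributed over the beam. If the location must be chosen independently of $\zeta$, then the golden section is a best choice: the upper limit of its cost divided by the optimal cost is $(5/3)^{1/3}$, and no fixed location has a smaller one.

The analytical obstacle is that the gain stays fixed while the damping vanishes, so that the feedback couples the modes strongly. Treating the Riccati solution of a lightly damped structure as diagonal in modal coordinates is a familiar approximation \cite{gawronski}. Here it has to be justified for infinitely many modes, with a sharp constant and an error bound uniform in the design. Theorem \ref{theorem: decoupling} does this for the operator norm.

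The arithmetic tools are classical. The lattice we use is the one from simultaneous Diophantine approximation, which goes back to Hermite (see \cite{lagarias}). Our explicit designs adapt a construction of Sloane, Vaishampayan and Costa \cite{svc}.

The paper is organized as follows. In \S\ref{sec: notation} we fix notation and recall facts about lattices. In \S\ref{sec: riccati} we prove the decoupling estimate. The two placement problems are analyzed in \S\ref{sec: several} and \S\ref{sec: single}, and \S\ref{sec: discussion} discusses the scope of the results.

\section{Notation}\label{sec: notation}

The numbers $m\ge1$, $\gamma>0$ and $\nu\in(1,4]$ are fixed. The positive constants $c,C$ may depend on them and may change from line to line, but they never depend on $\zeta$ or $p$.

\subsection{Modal Coordinates}
In the basis $\sqrt2\sin(k\pi x)$, $k\ge1$, the space $H$ becomes $\ell^2(\mathbb N;\R^2)$, and \eqref{eqn: beam} is understood as
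\begin{equation}\label{eqn: modal}
\dot z_k=\bA(\omega_k,d_k)z_k+(b_k\cdot u)\,\be,\qquad
\bA(\omega,d):=\begin{pmatrix}0&\omega\\-\omega&-2d\end{pmatrix},\quad
\be:=\begin{pmatrix}0\\1\end{pmatrix},
\end{equation}
with $\omega_k=k^2$, $d_k=\zeta k^\nu$ and $b_k=(\sqrt{2g_i}\sin k\pi\xi_i)_{i=1}^m$. We set
\begin{equation}\label{eqn: rates}
\beta_k:=\frac{|b_k|}{\sqrt2},\qquad \sigma_k:=d_k+\sqrt{d_k^2+\beta_k^2},\qquad \sigma:=\min_k\sigma_k .
\end{equation}
Note that $\beta_k^2\le\gamma$ and $\sigma_k^2=2d_k\sigma_k+\beta_k^2$.

A free oscillation $y(t)=e^{t\bA(\omega,d)}y_0$ satisfies
\begin{equation}\label{eqn: free}
\int_0^\infty|y|^2dt\le\Big(\frac1{2d}+\frac d{\omega^2}+\frac1{2\omega}\Big)|y_0|^2,
\qquad \int_0^\infty(\be\cdot y)^2dt=\frac{|y_0|^2}{4d}.
\end{equation}
The inequality holds because the solution of the Lyapunov equation has diagonal entries $\frac1{2d}+\frac d{\omega^2}$ and $\frac1{2d}$, and off-diagonal entries $\frac1{2\omega}$. The equality is the energy identity. We also record that
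\begin{equation}\label{eqn: resolvent}
(\mu-\bA(\omega,d))^{-1}\be=\frac{1}{\mu^2+2d\mu+\omega^2}\begin{pmatrix}\omega\\ \mu\end{pmatrix}.
\end{equation}

\subsection{Lattices}
Points of $\R^{m+1}$ are written $(x,y)\in\R\times\R^m$, and $e_0,\dots,e_m$ is the standard basis. Lattices have full rank, and $\Lambda_j\to\Lambda$ means that $\Lambda_j=D_j\Lambda$ with matrices $D_j\to I$. Define
$$
\psi(x,y):=\tfrac12|x|^\nu+\sqrt{\tfrac14|x|^{2\nu}+|y|^2},\qquad
\psi(\Lambda):=\min_{v\in\Lambda\setminus\{0\}}\psi(v).
$$
The function $\Lambda\mapsto\psi(\Lambda)$ is continuous, and $\{\psi<1\}$ is the strictly convex body $\{|x|^\nu+|y|^2<1\}$. Its \emph{critical determinant} is
$$
\Delta:=\min\{\covol\Lambda:\ \psi(\Lambda)\ge1\},
$$
and the lattices attaining this minimum are called \emph{critical}. Since $\psi(\theta^{1/\nu}x,\theta y)=\theta\psi(x,y)$ for $\theta>0$, every lattice satisfies
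\begin{equation}\label{eqn: covolume}
\psi(\Lambda)^{m+1/\nu}\le \Delta^{-1}\covol\Lambda .
\end{equation}

For $\nu=2$ the body is the unit ball. The critical lattices are then the densest lattice packings, scaled to have minimal length one, and $\Delta=h_{m+1}^{-(m+1)/2}$. For example, $h_2=2/\sqrt3$, $h_8=2$ and $h_{24}=4$. These values are attained only by the hexagonal, $E_8$ and Leech lattices, respectively \cite{martinet,cohnkumar}.

We use four known facts.
\begin{enumerate}
\item[(L1)] The lattices with $\psi(\Lambda)\ge c$ and $\covol\Lambda\le C$ form a compact set (Mahler's theorem \cite[Chapter V]{cassels}). In particular, the set of critical lattices is nonempty and compact.
\item[(L2)] For $m=1$, a critical lattice has exactly three pairs $\pm v$ with $\psi(v)=1$, and they are not collinear. This holds for every strictly convex symmetric body in the plane \cite[Chapter V]{cassels}.
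\item[(L3)] For $\nu=2$, there are finitely many critical lattices up to isometry, and their Gram matrices are rational (Korkine--Zolotarev and Voronoi; see \cite[Chapter 3]{martinet}).
\item[(L4)] Let $U\subset\R^m$ be bounded, open and nonempty, and let $\mathcal U$ be a nonempty open subset of the space of lattices of covolume $\Delta$. Then, for all large $\lambda$, the Lebesgue measure of the set of $\xi\in U$ with
$$
\big\{\big(\Delta\lambda^{-m}k,\ \lambda(k\xi-l)\big):\ k\in\Z,\ l\in\Z^m\big\}\in\mathcal U
$$
is bounded below by a positive constant. This follows from the equidistribution of expanding horospheres \cite[\S2.2]{km}.
\end{enumerate}

\section{The Riccati Operator of a Lightly Damped Structure}\label{sec: riccati}

This section contains the control-theoretic part of the argument. We first check that minimizers exist, and then compare $\J_\zeta$ with the largest modal cost $1/\sigma$.

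\subsection{Continuity of the Cost}

\begin{lemma}\label{lemma: continuity}
The function $(\zeta,p)\mapsto\J_\zeta(p)$ is finite and continuous on $(0,1]\times\sP$.
\end{lemma}
\begin{proof}
Write the solution of \eqref{eqn: modal} as $z=\mathbf Oz_0+\mathbf Fu$. Distinguishing the cases $|\mu|\le\omega/2$ and $|\mu|\ge\omega/2$, we see that \eqref{eqn: resolvent} has norm at most $2/\min(\omega,d)$ on the imaginary axis. Hence the $k$th component of $\mathbf F$ has norm at most $C/(\zeta k)$ as an operator between $L^2$ spaces. Each component is norm continuous in $(\zeta,p)$, and these bounds are square summable. Thus $\mathbf F:L^2(\R_+;\R^m)\to L^2(\R_+;H)$ is bounded and norm continuous.

The operator $\mathbf O:H\to L^2(\R_+;H)$ is bounded by \eqref{eqn: free}. Let $y$ and $y'$ be the free oscillations of mode $k$ for $\zeta$ and $\zeta'$, with the same initial value $y_0$. Then $y-y'$ is the response to the force $2(\zeta'-\zeta)k^\nu\,\be\cdot y'$, so
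$$
\norm{y-y'}_{L^2}\le\frac{2|\zeta-\zeta'|k^{\nu/2}}{\sqrt{\zeta'}\min(k^2,\zeta k^\nu)}|y_0|\le\frac{2|\zeta-\zeta'|}{\zeta\sqrt{\zeta'}}|y_0| .
$$
Therefore $\mathbf O$ is norm continuous too. Minimizing over $u$ gives $\bX_\zeta(p)=\mathbf O^*(I+\mathbf F\mathbf F^*)^{-1}\mathbf O$, and the lemma follows.
\end{proof}

\subsection{Modal Decoupling}
The next theorem applies to general modal data in \eqref{eqn: modal}. We keep the notation \eqref{eqn: rates}, and we let $\J$ be the supremum of the optimal cost over unit initial states. Define nonnegative numbers by
$$
\kappa_k^2:=\frac1{\omega_k^2}+\sum_{j\ne k}\frac1{(\omega_j-\omega_k)^2},\qquad
\kappa^2:=\sum_k\kappa_k^2,\qquad
\varepsilon^2:=\sum_k\kappa_k^2\frac{\sigma^2}{\sigma_k^2},\qquad
\rho^2:=\sum_{k:\,\sigma_k<4\sigma}\kappa_k^2 .
$$
Then $\rho\le\min(\kappa,4\varepsilon)$. For the beam, $|j^2-k^2|\ge k|j-k|$ gives $\kappa_k^2\le5/k^2$. In that case $\varepsilon$ is small when the modes that are hardest to control have high frequency.

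\begin{theorem}\label{theorem: decoupling}
Assume that $1\le\omega_1<\omega_2<\cdots$, $\kappa<\infty$, $0<d_k\le\omega_k^2$, $d_k\to\infty$ and $\beta_k^2\le\gamma$. Then $\J\ge1/\sigma$. Furthermore, there are $\varepsilon_0,C>0$, depending only on $\gamma$ and $\kappa$, such that
$$
\J\le\frac{1+C\rho(\rho+\sigma)}{\sigma}\qquad\text{whenever }\ \max(\sigma,\varepsilon)\le\varepsilon_0 .
$$
\end{theorem}
\begin{proof}
\emph{Lower bound.} Discarding the cost of all modes except the $k$th leaves a two-dimensional problem with input vector $b\,\be$, where $b=|b_k|$. We drop the index $k$ from $\omega_k$ and $d_k$. The stabilizing Riccati solution $X\ge0$ of this problem satisfies
$$
2\omega X_{12}+b^2X_{12}^2=1,\qquad P(X_{22})=1+2\omega X_{12},\qquad X_{11}=X_{22}+\frac{hX_{12}}{\omega},
$$
where $P(x)=b^2x^2+4dx$ and $h=2d+b^2X_{22}$. Stability gives $\omega+b^2X_{12}>0$, so that $0<X_{12}\le1/(2\omega)$. Also $P'(X_{22})=2h$ and $h^2=4d^2+b^2P(X_{22})\ge b^2$. By convexity,
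$$
P(X_{11})\ge2-b^2X_{12}^2+\frac{2h^2X_{12}}{\omega}\ge2=P(1/\sigma_k).
$$
Since $P$ is increasing on $\R_+$, we obtain $\J\ge X_{11}\ge1/\sigma_k$ for every $k$.

\emph{Controls for the isolated modes.} We now prove the upper bound, taking $\varepsilon_0\le1/8$. Let
$$
I_1=\{k:\sigma_k<4\sigma\},\qquad I_2=\{k:\sigma_k\ge4\sigma,\ d_k<\sigma\},
$$
and let $I_3$ consist of the remaining indices. The sets $I_1$ and $I_2$ are finite. Put $\hat d_k=(d_k^2+\beta_k^2)^{1/2}$ on $I_1$, $\hat d_k=\sigma$ on $I_2$, and $\hat d_k=d_k$ on $I_3$. For $f=(f_k)\in H$ define
$$
y_k(t)=e^{t\bA(\omega_k,\hat d_k)}f_k,\qquad
u_k(t)=-2(\hat d_k-d_k)\frac{b_k}{|b_k|^2}\,\be\cdot y_k(t),\qquad
a_k=\frac{\hat d_k-d_k}{\beta_k}.
$$
If $b_k=0$, then $\hat d_k=d_k$, and we take $u_k=0$ and $a_k=0$. The function $y_k$ solves the $k$th equation of \eqref{eqn: modal} with the control $u_k$, and $|u_k|=\sqrt2a_k|\be\cdot y_k|$.

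On $I_1$ we have $a_k=\beta_k/\sigma_k\le1$, $\sigma/2\le\hat d_k\le4\sigma$ and $(1+a_k^2)/(2\hat d_k)=1/\sigma_k$. On $I_2$ we have $\beta_k^2=\sigma_k(\sigma_k-2d_k)\ge\sigma_k^2/2$, so $a_k\le\sqrt2\sigma/\sigma_k\le\sqrt2/4$. On $I_3$ we have $a_k=0$. Since $1/\omega_k\le\rho$ on $I_1$, \eqref{eqn: free} yields
\begin{equation}\label{eqn: isolated cost}
\sigma\int_0^\infty\big(|y_k|^2+|u_k|^2\big)dt\le
\begin{cases}(1+\sigma\rho)|f_k|^2,&k\in I_1,\\[2pt]
\big(\frac9{16}+\frac32\sigma\big)|f_k|^2,&k\notin I_1 .\end{cases}
\end{equation}

\emph{Spillover.} Let $k\in I_1\cup I_2$. Since $\sigma/2\le\hat d_k\le\omega_k/2$, the eigenvalues $\mu_k^\pm$ of $\bA(\omega_k,\hat d_k)$ satisfy
$$
|\mu_k^\pm|=\omega_k,\qquad |\Imag\mu_k^\pm|\ge\tfrac{\sqrt3}2\omega_k,\qquad \operatorname{Re}\mu_k^\pm\le-\sigma/2 .
$$
The eigenvectors $(1,\mu_k^\pm/\omega_k)$ form a uniformly well-conditioned basis. Hence $u_k=\sum_\pm e^{\mu_k^\pm t}u_k^\pm$ with $|u_k^\pm|\le Ca_k|f_k|$. For $j\ne k$, the real function
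$$
r_{jk}(t)=\sum_\pm e^{\mu_k^\pm t}\,(b_j\cdot u_k^\pm)\,\big(\mu_k^\pm-\bA(\omega_j,d_j)\big)^{-1}\be
$$
solves the $j$th equation with the control $u_k$. To see that it is well defined and to bound it, note that for $\mu=\mu_k^\pm$,
$$
\Imag\frac{\mu^2+2d_j\mu+\omega_j^2}{\mu}=\Big(1-\frac{\omega_j^2}{\omega_k^2}\Big)\Imag\mu .
$$
Thus \eqref{eqn: resolvent} has norm at most $2/|\omega_j-\omega_k|$, whatever the value of $d_j$, and
$$
|r_{jk}(t)|\le C\frac{\beta_ja_k|f_k|}{|\omega_j-\omega_k|}e^{-\sigma t/2}.
$$

Set $r_j=\sum_{k\in(I_1\cup I_2)\setminus\{j\}}r_{jk}$. Let $\Pi$ be the projection onto the modes in $I_1$, and write $n_1=\norm{\Pi f}$ and $n_2=\norm{f-\Pi f}$. We have
\begin{equation}\label{eqn: spillover}
\norm{r(t)}\le C(\rho n_1+\varepsilon n_2)e^{-\sigma t/2},\qquad
\norm{\Pi r(t)}\le C\sigma\rho(n_1+n_2)e^{-\sigma t/2}.
\end{equation}
The first bound follows from $\sum_ka_k\kappa_k|f_k|\le\rho n_1+\sqrt2\varepsilon n_2$. The second follows from $|r_j(t)|\le C\beta_j\kappa_j\norm fe^{-\sigma t/2}$ and the fact that $\beta_j<4\sigma$ on $I_1$.

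The function $z=y+r$ solves \eqref{eqn: modal} with the control $u=\sum_ku_k$. Its initial value $z(0)=f+r(0)$ is linear in $f$, and $\norm{r(0)}\le C\varepsilon\norm f$. For small $\varepsilon_0$, every initial state therefore arises from some $f$ with $\norm f\le2\norm{z(0)}$.

\emph{The total cost.} Put
$$
E=\sigma\rho n_1(n_1+n_2)+n_2(\rho n_1+\varepsilon n_2)+(\rho n_1+\varepsilon n_2)^2 .
$$
By \eqref{eqn: isolated cost}, the $L^2$ norms of $\Pi y$ and $y-\Pi y$ are at most $C\sigma^{-1/2}n_1$ and $C\sigma^{-1/2}n_2$. Splitting the inner products according to $\Pi$ and using \eqref{eqn: spillover}, we obtain
$$
\sigma\norm z_{L^2}^2\le\sigma\norm y_{L^2}^2+CE,\qquad \norm{z(0)}^2\ge n_1^2+n_2^2-CE .
$$
For $j\ne k$ and any choice of the two signs, $|\mu_j^\pm+\mu_k^\pm|\ge|\omega_j-\omega_k|$. Therefore
$$
\norm u_{L^2}^2-\sum_k\norm{u_k}_{L^2}^2\le C\sum_{j\ne k}\frac{|f_j||f_k|}{|\omega_j-\omega_k|}
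\le C\big(\rho n_1(n_1+n_2)+\kappa n_2^2\big).
$$
Combining these estimates with \eqref{eqn: isolated cost} gives, for small $\varepsilon_0$,
$$
\begin{aligned}
\sigma\big(\norm z_{L^2}^2+\norm u_{L^2}^2\big)-\norm{z(0)}^2
&\le-\big(\tfrac7{16}-C\sigma\big)n_2^2+CE\\
&\le-\tfrac14n_2^2+C\rho n_1n_2+C\rho(\rho+\sigma)n_1^2
\ \le\ C\rho(\rho+\sigma)n_1^2 .
\end{aligned}
$$
Since $n_1\le2\norm{z(0)}$, the proof is complete.
\end{proof}

\section{Gain Constrained Placement of Several Actuators}\label{sec: several}

\subsection{Problem Statement}
We return to the beam and seek the minimizers of $\J_\zeta$ on $\sP$. Their cost will be compared with $1/s$, where
\begin{equation}\label{eqn: scales}
s=s_\zeta:=\left[\frac{2\zeta}{\Delta^{\nu}}\Big(\frac{\pi^2\gamma}{m}\Big)^{m\nu/2}\right]^{1/(m\nu+1)},
\qquad \lambda=\lambda_\zeta:=\frac{\pi\sqrt{\gamma/m}}{s}.
\end{equation}
These are chosen so that $(2\zeta/s)^{1/\nu}=\Delta\lambda^{-m}$. To a design with positive gains we attach the linear map and the lattice
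$$
M_\zeta(p)(k,l):=\Big(\Delta\lambda^{-m}k,\ \big(\lambda\sqrt{mg_i/\gamma}\,(k\xi_i-l_i)\big)_{i=1}^m\Big),\qquad
\Lambda_\zeta(p):=M_\zeta(p)\Z^{m+1}.
$$
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eqn: amgm}
\covol\Lambda_\zeta(p)=\Delta\prod_i\sqrt{mg_i/\gamma}\le\Delta ,
\end{equation}
with equality only for the equal gains $\bar g:=(\gamma/m,\dots,\gamma/m)$.

\subsection{The Cost as a Function of the Lattice}

\begin{lemma}\label{lemma: comparison}
Fix $g_0>0$. For small $\zeta$ and every $p\in\sP$ with $\min_ig_i\ge g_0$, we have
\begin{equation}\label{eqn: comparison}
\sigma\le s\,\psi(\Lambda_\zeta(p))\le(1+Cs^2)\sigma,\qquad \psi(\Lambda_\zeta(p))\le1 .
\end{equation}
Moreover, for each $k\ge1$ there is $l\in\Z^m$ with
\begin{equation}\label{eqn: nearest}
s\,\psi(M_\zeta(p)(k,l))\le(1+C\sigma_k^2)\sigma_k .
\end{equation}
Here $C$ depends on $g_0$. If $g_0=\gamma m^{-m}4^{-m-1}$, then, for small $\zeta$, every $p\in\sP$ with $\min_ig_i<g_0$ has $\sigma\le s/2$.
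\end{lemma}
\begin{proof}
For $k\ge1$ the definitions give
$$
s\,\psi(M_\zeta(p)(k,l))=d_k+\Big(d_k^2+\sum_ig_i\pi^2(k\xi_i-l_i)^2\Big)^{1/2}.
$$
This is at least $\sigma_k$, because $\sin^2\theta\le\theta^2$. For $|\theta|\le\pi/2$ we have $\theta^2\le(1+C\sin^2\theta)\sin^2\theta$, and $\sin^2(k\pi\xi_i)\le\sigma_k^2/g_0$. Choosing $l$ nearest to $k\xi$ proves \eqref{eqn: nearest}.

By \eqref{eqn: covolume} and \eqref{eqn: amgm}, $\psi(\Lambda_\zeta(p))\le1$. The nonzero vectors with $k=0$ have $\psi\ge\pi\sqrt{g_0}/s>1$. The minimum is therefore attained with $k\ge1$, and \eqref{eqn: comparison} follows.

For the last statement, replace each $g_i$ by $\max(g_i,g_0)$, which can only increase $\sigma$. The corresponding lattice has covolume at most $2^{-m-1}\Delta$, so it has $\psi\le1/2$ by \eqref{eqn: covolume}. The argument for the first inequality in \eqref{eqn: comparison} applies to it unchanged.
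\end{proof}

We can now identify the scaling limit of the cost. In the rest of the paper, a limit involving designs $p_\zeta=(\xi_\zeta,g_\zeta)$ may be taken along any sequence $\zeta\to0$.

\begin{lemma}\label{lemma: limit}
Suppose that $\xi_\zeta\to\xi_*\notin\mathbb Q^m$ and that the gains are bounded away from zero. Then
$$
s\,\J_\zeta(p_\zeta)\,\psi(\Lambda_\zeta(p_\zeta))\to1 .
$$
\end{lemma}
\begin{proof}
We have $\sigma\le s\to0$. For each fixed $k$ we have $k\xi_*\notin\Z^m$, so $\sigma_k\ge\beta_k$ stays away from zero and $\sigma/\sigma_k\to0$. Since $\sigma/\sigma_k\le1$, dominated convergence gives $\varepsilon\to0$, and hence $\rho\to0$. Theorem \ref{theorem: decoupling} gives $\sigma\J_\zeta(p_\zeta)\to1$, and \eqref{eqn: comparison} finishes the proof.
\end{proof}

For structural damping we also need a quantitative version.

\begin{lemma}\label{lemma: quantitative}
Let $\nu=2$. There is $R>0$ such that, for every $\eta>0$, the following holds when $\zeta$ and $\delta\ge0$ are sufficiently small. Suppose that $\Lambda_\zeta(\xi,\bar g)=D\Lambda$, where $\Lambda$ is critical and $\norm{D-I}\le\delta$. Suppose also that
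\begin{equation}\label{eqn: regular}
|x|\ge\eta\quad\text{for every nonzero }(x,y)\in\Lambda\text{ of length at most }R .
\end{equation}
Then $s\J_\zeta(\xi,\bar g)\le1+C_\eta(\delta+s^2)$.
\end{lemma}
\begin{proof}
For $\nu=2$ we have $\psi^2=\psi x^2+|y|^2$. Hence $\psi(v)\ge\min(1,|v|^2)$ and $\psi(x,y)\ge\max(x^2,|y|)$. In particular $\psi(D\Lambda)\ge(1-\delta)^2$, and \eqref{eqn: comparison} gives $1\le s/\sigma\le1+C(\delta+s^2)$.

Choose $R_0\ge4$ with $\kappa/R_0\le\varepsilon_0/2$, and put $R=6R_0$. Suppose that $\sigma_k\le R_0\sigma$. By \eqref{eqn: nearest}, some vector $M_\zeta(\xi,\bar g)(k,l)$ has $\psi\le2R_0$, and thus has length at most $3R_0$. It equals $Dv$ for a nonzero $v\in\Lambda$ with $|v|\le R$. Comparing first coordinates gives $\Delta\lambda^{-m}k\ge\eta-\delta R\ge\eta/2$, so $k\ge c\eta/s$.

The number of such $v$ is bounded, because $\Lambda$ has minimal length one. The sum of $\kappa_k^2$ over these indices $k$ is therefore at most $C_\eta s^2$. It follows that $\rho^2\le C_\eta s^2$ and $\varepsilon^2\le\varepsilon_0^2/4+C_\eta s^2$. Theorem \ref{theorem: decoupling} now gives the result.
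\end{proof}

\subsection{The Optimal Cost and the Optimal Designs}

\begin{theorem}\label{theorem: packing}
Fix $m\ge1$, $\gamma>0$ and $1<\nu\le4$, and let $s$ be given by \eqref{eqn: scales}.
\begin{enumerate}[(a)]
\item For small $\zeta$ we have $\J_\zeta\ge1/s$ on $\sP$, and $s\min_\sP\J_\zeta\to1$ as $\zeta\to0$. The same limit holds for the infimum over locations in any fixed nonempty open subset of $(0,1)^m$.
\item If $s\J_\zeta(p_\zeta)\to1$, and in particular if each $p_\zeta$ is optimal, then $g_\zeta\to\bar g$ and $\Lambda_\zeta(p_\zeta)$ approaches the set of critical lattices.
\item If $\nu=2$, then $\min_\sP\J_\zeta=1/s+O(1)$, which is \eqref{eqn: headline}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemma \ref{lemma: comparison} gives $\sigma\le s$ on all of $\sP$, so the lower bound follows from Theorem \ref{theorem: decoupling}.

Fix a critical lattice $\Lambda$, a point $\xi_*\notin\mathbb Q^m$ of the given open set, and $\eta>0$. There are neighborhoods $U$ of $\xi_*$ and $\mathcal U$ of $\Lambda$ such that $s\J_\zeta(\xi,\bar g)<1+\eta$ whenever $\zeta$ is small, $\xi\in U$ and $\Lambda_\zeta(\xi,\bar g)\in\mathcal U$. Indeed, otherwise some sequence would contradict Lemma \ref{lemma: limit}. We may take $U$ inside the given open set. By (L4),
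\begin{equation}\label{eqn: abundance}
\liminf_{\zeta\to0}\big|\{\xi\in U:\ s\J_\zeta(\xi,\bar g)<1+\eta\}\big|>0 .
\end{equation}
This proves (a).

(b) Since $1/\J_\zeta\le\sigma\le s$, we have $\sigma/s\to1$. By Lemma \ref{lemma: comparison}, the gains are bounded below and $\psi(\Lambda_\zeta(p_\zeta))\to1$. Then \eqref{eqn: covolume} and \eqref{eqn: amgm} force $\covol\Lambda_\zeta(p_\zeta)\to\Delta$ and $g_\zeta\to\bar g$. By (L1) the lattices lie in a compact set, and all their limit points are critical.

(c) Let $\Lambda$ be critical, and let $R$ be as in Lemma \ref{lemma: quantitative}. Choose a vector of the dual lattice that is orthogonal to none of the finitely many nonzero vectors of $\Lambda$ of length at most $R$. The vectors of $\Lambda$ orthogonal to it form a primitive sublattice. Extend a basis $f_1,\dots,f_m$ of this sublattice to a basis $f_1,\dots,f_{m+1}$ of $\Lambda$.

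After an isometry, we may assume that the Gram--Schmidt process turns $f_1,\dots,f_m$ into $e_1,\dots,e_m$. Then \eqref{eqn: regular} holds for some $\eta>0$, and $e_i=\sum_{j\le i}\alpha_{ij}f_j$ with real $\alpha_{ij}$. As in \cite{svc}, set
$$
v_i=\sum_{j\le i}\lfloor\lambda\alpha_{ij}\rfloor f_j+f_{i+1}=\lambda e_i+O(1),\qquad 1\le i\le m .
$$
The vectors $f_1,v_1,\dots,v_m$ form a basis of $\Lambda$, since the change of basis is integral and unitriangular.

Define $D$ by $Dv_i=\lambda e_i$ and $De_0=\alpha e_0$, with $\alpha$ chosen so that $\det D=1$. Then $\alpha=1+O(1/\lambda)$ and $\norm{D-I}=O(1/\lambda)$. The lattice $D\Lambda$ has covolume $\Delta$ and the basis $Df_1,\lambda e_1,\dots,\lambda e_m$. Hence one of the vectors $\pm Df_1$ has the form $(\Delta\lambda^{-m},\lambda\xi)$. After reducing $\xi$ modulo $\Z^m$, we have $D\Lambda=\Lambda_\zeta(\xi,\bar g)$. Lemma \ref{lemma: quantitative} with $\delta=O(s)$ gives $\J_\zeta(\xi,\bar g)\le1/s+O(1)$.
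\end{proof}

\subsection{Failure of Uniqueness under Penalization}
Call two designs \emph{equivalent} if one is obtained from the other by relabeling the actuators and replacing some of the $\xi_i$ by $1-\xi_i$. This relation includes the mirror symmetry of the beam. We consider the penalized cost $\J_\zeta+\Phi$, where $\Phi:\sP\to\R$ is continuous and independent of $\zeta$. Examples are $\Phi=0$ and the quadratic penalty of \cite{cheung} with any fixed weight.

\begin{theorem}\label{theorem: nonuniqueness}
Assume that $\nu=2$, or that $m=1$ and $1<\nu\le4$. For every continuous $\Phi$, there is a sequence $\zeta_j\to0$ such that $\J_{\zeta_j}+\Phi$ has two inequivalent global minimizers.

If $\nu=2$, then for all small $\zeta$ the function $\J_\zeta+\Phi$ has at least $c\,\zeta^{-m(m+1)/(2m+1)}$ pairwise inequivalent local minimizers.
\end{theorem}
\begin{proof}
Let
$$
\Omega=\{(\zeta,p):\ 0<\zeta\le\zeta_0,\ s(\J_\zeta(p)+\Phi(p))\le1+\eta\}.
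$$
Since $s\Phi\to0$ uniformly, Theorem \ref{theorem: packing} allows us to choose $\eta$ and then $\zeta_0$ with two properties. First, $\Omega$ contains all global minimizers with $\zeta\le\zeta_0$. Second, on $\Omega$ the gains are positive and $\Lambda_\zeta(p)$ lies in a prescribed neighborhood of the set of critical lattices.

We construct a locally constant function $\ell$ on $\Omega$ that takes the same value on equivalent designs and tends to infinity as $\zeta\to0$.

\emph{The case $\nu=2$.} Let $\mathcal G$ be the set of Gram matrices of all bases of all critical lattices. Define the distance between positive definite matrices $G$ and $G'$ as the least $r\ge0$ with $e^{-r}G\le G'\le e^rG$. It is invariant under changes of basis. By (L3), $\mathcal G$ is a finite union of $GL_{m+1}(\Z)$-orbits, and its entries have a common denominator. Each ball therefore contains finitely many elements of $\mathcal G$. By invariance, there is $r>0$ such that distinct elements are at distance at least $3r$.

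We prescribe the neighborhood so that, on $\Omega$, the matrix $M_\zeta(p)^\top M_\zeta(p)$ is within distance $r$ of some $\Gamma(\zeta,p)\in\mathcal G$. This element is unique and locally constant. Put $\ell=\sum_{i=1}^me_i^\top\Gamma e_i$. Passing to an equivalent design multiplies $M_\zeta(p)$ on the left by an orthogonal matrix, and on the right by an element of $GL_{m+1}(\Z)$ that permutes $\pm e_1,\dots,\pm e_m$. For a reflection, this element is $l_i\mapsto k-l_i$. Hence $\ell$ is unchanged. Finally,
$$
\ell\ge e^{-r}\sum_{i=1}^m|M_\zeta(p)e_i|^2=e^{-r}m\lambda^2\to\infty .
$$

\emph{The case $m=1$.} By (L1) and (L2), there are $r,c>0$ with the following property. Every lattice sufficiently near the critical set has exactly three pairs of nonzero vectors with $\psi<1+r$ and none with $\psi=1+r$, and one of the three pairs has $|x|\ge c$. Write these vectors as $M_\zeta(p)(k,l)$, and let $\ell$ be the largest $|k|$ among them. Then $\ell$ is locally constant, it is unchanged by $\xi\mapsto1-\xi$, and $\ell\ge c\lambda/\Delta$.

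\emph{Global minimizers.} Suppose that, for every $\zeta$ in some interval $(0,\zeta_1]$ with $\zeta_1\le\zeta_0$, all global minimizers are equivalent. Their common value of $\ell$ is then a function of $\zeta$. By Lemma \ref{lemma: continuity} and the compactness of $\sP$, minimizers for $\zeta_j\to\zeta>0$ have a subsequence converging to a minimizer for $\zeta$. The function is therefore locally constant, and hence constant on $(0,\zeta_1]$. This contradicts $\ell\to\infty$.

\emph{Local minimizers.} Let $\nu=2$ and fix a small $\zeta$. The values of $\Gamma$ divide the corresponding slice of $\Omega$ into finitely many disjoint compact pieces. If a piece contains a point with $s(\J_\zeta+\Phi)<1+\eta$, then a minimizer over that piece is a local minimizer on $\sP$. By \eqref{eqn: abundance}, applied with $\eta/2$, the set of $\xi$ for which $(\xi,\bar g)$ is such a point has measure at least $c$.

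If $(\xi,\bar g)$ and $(\xi',\bar g)$ lie in the same piece, then the map
$$
M_\zeta(\xi',\bar g)M_\zeta(\xi,\bar g)^{-1}:\ (x,y)\mapsto\big(x,\ y+\Delta^{-1}\lambda^{m+1}(\xi'-\xi)x\big)
$$
has norm at most $e^r$. Thus $|\xi-\xi'|\le C\lambda^{-m-1}$, and there must be at least $c\lambda^{m(m+1)}$ such pieces. An equivalence class has at most $2^mm!$ members, and $\lambda$ is a constant multiple of $\zeta^{-1/(2m+1)}$. The count follows.
\end{proof}

\section{Placement of a Single Actuator}\label{sec: single}

\subsection{Problem Statement}
We now take $m=1$ and $\nu=2$ and ask where the optimal actuator lies. The design is a point $\xi\in[0,1]$, and $\J_\zeta(\xi)=\J_\zeta(1-\xi)$. Here $\Delta=\sqrt3/2$, and \eqref{eqn: scales} becomes
$$
s=\Big(\frac83\pi^2\gamma\zeta\Big)^{1/3},\qquad N_\zeta:=\lambda^2=\Big(\frac{9\pi^2\gamma}{64\zeta^2}\Big)^{1/3}.
$$
The damping ratio at which $N_\zeta$ equals a given integer $N$ is
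$$
\zeta_N:=\tfrac38\pi\sqrt\gamma\,N^{-3/2}.
$$

\subsection{Reduction to the Modular Surface}
For $\tau$ in the upper half-plane, let
$$
Y(\tau):=\max_{(k,l)\in\Z^2\setminus\{0\}}\frac{\Imag\tau}{|k\tau-l|^2}.
$$
This is the imaginary part of the representative of $\tau$ in the fundamental domain $\{|\tau|\ge1,\ |\operatorname{Re}\tau|\le\frac12\}$ of $SL_2(\Z)$. Its least value is $\sqrt3/2$, taken on the orbit of $\varrho=e^{i\pi/3}$. All positive definite integral binary forms of discriminant $-3$ are equivalent, so this orbit consists of the points
\begin{equation}\label{eqn: orbit}
\tau_{N,r}=\frac{2r+1+i\sqrt3}{2N},\qquad N\ge1,\quad r\in\Z,\quad N\mid r^2+r+1 .
\end{equation}

Put $\theta=\psi(\Lambda_\zeta(\xi))\le1$. The image of $\Lambda_\zeta(\xi)$ under $(x,y)\mapsto\theta^{-1}y+i\theta^{-1/2}x$ has minimal length one. It equals $(\lambda/\theta)(\Z\tau+\Z)$, where
\begin{equation}\label{eqn: height}
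\tau=\xi+\frac{i\sqrt{3\theta}}{2N_\zeta},\qquad\text{and therefore}\qquad Y(\tau)=\frac{\sqrt3}2\theta^{-3/2}.
\end{equation}

\begin{lemma}\label{lemma: location}
If $\zeta$ and $\delta$ are small and $s\J_\zeta(\xi)\le1+\delta$, then there are integers $N\ge1$ and $r$ with $N\mid r^2+r+1$ and
$$
|N-N_\zeta|\le C\delta N_\zeta,\qquad \Big|\xi-\frac{2r+1}{2N}\Big|\le\frac{C\delta}{N_\zeta}.
$$
\end{lemma}
\begin{proof}
Theorem \ref{theorem: decoupling} and \eqref{eqn: comparison} give $1/(1+\delta)\le\theta\le1$. Hence $Y(\tau)\le\sqrt3/2+C\delta$. A point of the fundamental domain at such a height is within $O(\delta)$ of $\varrho$ or of $\varrho-1$. Thus $\tau$ is within hyperbolic distance $O(\delta)$ of some $\tau_{N,r}$. Comparing imaginary and real parts proves the lemma.
\end{proof}

\subsection{Optimal and Fixed Locations}
For a prime $N\equiv1\pmod3$, the congruence $r^2+r+1\equiv0\pmod N$ has two roots, $r$ and $N-1-r$, in $[0,N)$. They give two mirror-image points $(2r+1)/(2N)$, which we denote by $\xi_N^\pm$.

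We use two theorems on primes. The arguments of the prime elements of $\Z[\varrho]$, ordered by norm, are uniformly distributed (Hecke \cite{hecke}). The fractions $r/N$, where $N$ runs through the primes and $r$ through the roots of the congruence, are uniformly distributed in $[0,1]$ (Duke, Friedlander and Iwaniec \cite{dfi}).

We also need the Lagrange number
$$
\mathcal L(\xi):=\limsup_{k\to\infty}\frac1{k\operatorname{dist}(k\xi,\Z)},
$$
which is infinite for rational $\xi$. By Hurwitz's theorem, $\mathcal L(\xi)\ge\sqrt5$, with equality exactly when the continued fraction of $\xi$ ends in an infinite string of ones.

\begin{theorem}\label{theorem: single}
Let $m=1$ and $\nu=2$, and fix $\gamma>0$.
\begin{enumerate}[(a)]
\item For small $\zeta$, every global minimizer of $\J_\zeta$ is within $O(\zeta)$ of a point $(2r+1)/(2N)$ with $N\mid r^2+r+1$ and $N=N_\zeta+O(N_\zeta^{1/2})$.
\item For all primes $N\equiv1\pmod3$ outside a set of relative density zero, every global minimizer of $\J_{\zeta_N}$ is within $N^{-2}\log N$ of $\xi_N^+$ or $\xi_N^-$. Consequently, if one mirror pair of global minimizers is chosen for each prime $N\equiv1\pmod 3$, these points are uniformly distributed in $[0,1]$. In particular, every point of $[0,1]$ is a limit of optimal locations along some sequence $\zeta\to0$.
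\item For every fixed $\xi\in[0,1]$,
$$
\limsup_{\zeta\to0}\frac{\J_\zeta(\xi)}{\min\J_\zeta}=\Big(\frac{\mathcal L(\xi)^2}{3}\Big)^{1/3}\ge\Big(\frac53\Big)^{1/3}.
$$
The lower bound is attained exactly when the continued fraction of $\xi$ ends in an infinite string of ones, for example at $\xi=(\sqrt5-1)/2$.
\item Every fixed nonempty open subinterval of $[0,1]$ contains, for all small $\zeta$, a local minimizer $\xi_\zeta$ such that $\J_\zeta(\xi_\zeta)/\min\J_\zeta\to(4/3)^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{theorem: packing}(c), Lemma \ref{lemma: location} applies with $\delta=O(s)=O(N_\zeta^{-1/2})$. It remains to note that $N_\zeta^{-3/2}$ is a constant multiple of $\zeta$.

(b) Let $\zeta=\zeta_N$ and $\xi_N^+=(2r+1)/(2N)$. Under the identification $(x,y)\mapsto y+ix$, the lattice $\Lambda_\zeta(\xi_N^+)$ is $\sqrt N(\Z\tau_{N,r}+\Z)$. By \eqref{eqn: orbit} it is hexagonal with minimal length one, so it is critical. Since it contains the real number $\sqrt N$, it equals $e^{-i\varphi}\Z[\varrho]$, where $\varphi$ is the argument of a prime element of norm $N$.

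Fix $\eta>0$. Condition \eqref{eqn: regular} fails only if $\varphi$ is within $O(\eta)$ of one of finitely many fixed directions. By Hecke's theorem, this happens for a set of primes of upper relative density $O(\eta)$. For all other large primes, Lemma \ref{lemma: quantitative} with $\delta=0$ gives $s\min\J_{\zeta_N}\le1+C_\eta/N$. By Lemma \ref{lemma: location}, every minimizer is then within $C_\eta N^{-2}$ of a point $(2r'+1)/(2N')$, where $N'\mid r'^2+r'+1$ and $|N'-N|\le C_\eta$.

Such an $N'$ has no prime factor $q\equiv2\pmod3$. Fix $j\ne0$. By the prime number theorem for arithmetic progressions, the primes $N\equiv1\pmod3$ for which $N+j$ has no such factor have upper relative density at most
$$
\prod_{\substack{\max(2,|j|)<q\le Q\\ q\equiv2\ (\mathrm{mod}\ 3),\ q\text{ prime}}}\Big(1-\frac1{q-1}\Big)
$$
for every $Q$. This product tends to zero as $Q\to\infty$. Only finitely many $j=N'-N$ can occur, so $N'=N$ outside a further set of density zero.

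The primes for which the bound $N^{-2}\log N$ fails therefore have upper relative density $O(\eta)$. Since $\eta$ is arbitrary, this density is zero. The uniform distribution follows from \cite{dfi}, because $(2r+1)/(2N)=r/N+O(1/N)$.

(c) If $k\xi\in\Z$ for some $k\ge1$, then $\J_\zeta(\xi)\ge1/(2\zeta k^2)$ and both sides are infinite. Let $\xi$ be irrational. Theorem \ref{theorem: packing}(a), Lemma \ref{lemma: limit} and \eqref{eqn: height} give
$$
\frac{\J_\zeta(\xi)}{\min\J_\zeta}\sim\frac1\theta=\Big(\frac{2Y(\tau)}{\sqrt3}\Big)^{2/3}.
$$
The number $v=\Imag\tau$ is continuous in $\zeta$ and tends to zero, so it takes all small positive values.

It remains to show that $\limsup_{v\to0}Y(\xi+iv)=\mathcal L(\xi)/2$, which is Ford's observation \cite{ford}. For $k\ge1$,
$$
\frac{v}{k^2v^2+(k\xi-l)^2}\le\frac1{2k|k\xi-l|},
$$
with equality at $v=|k\xi-l|/k$. Moreover, the index $k$ at which $Y(\xi+iv)$ is attained tends to infinity as $v\to0$, since $Y\ge\sqrt3/2$ and $\xi$ is irrational. These two facts give the formula, and Hurwitz's theorem gives the rest.

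(d) Put $\theta_0=(3/4)^{1/3}$, and let $\Lambda$ be generated by $(\sqrt{\theta_0/2},\pm\theta_0/\sqrt2)$. It is the image of a unit square lattice under $(x,y)\mapsto(\theta_0^{1/2}x,\theta_0y)$. Hence $\covol\Lambda=\Delta$ and $\psi(\Lambda)=\theta_0$, and both generators attain this minimum. The shear $S_h(x,y)=(x,y+hx)$ decreases $\psi$ at one of the generators for small $h\ne0$. Thus $h\mapsto1/\psi(S_h\Lambda)$ has a strict local minimum at zero.

Choose an irrational $\xi_*$ in the interval. By (L4) and a diagonal argument, there are points $\xi'_\zeta\to\xi_*$ with $\Lambda_\zeta(\xi'_\zeta)\to\Lambda$. We have $\Lambda_\zeta(\xi'_\zeta+h\Delta/N_\zeta)=S_h\Lambda_\zeta(\xi'_\zeta)$. Lemma \ref{lemma: limit}, applied to convergent sequences of $h$, shows that
$$
s\J_\zeta(\xi'_\zeta+h\Delta/N_\zeta)\to1/\psi(S_h\Lambda)
$$
uniformly for bounded $h$. So $\J_\zeta$ has local minimizers $\xi_\zeta\to\xi_*$ with $s\J_\zeta(\xi_\zeta)\to1/\theta_0=(4/3)^{1/3}$.
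\end{proof}

\section{Discussion}\label{sec: discussion}

We have shown that worst-case placement on a uniform hinged beam becomes a lattice packing problem as the damping vanishes. For structural damping, knowing the leading constant of the optimal cost for $m$ actuators is the same as knowing the best density of a lattice sphere packing in dimension $m+1$. A general formula for this placement problem would therefore settle a question that is open in all but a few dimensions.

The results bear on computation. Nearly optimal locations occur in every open set, so the leading term of the cost does not favor any region of the beam. For structural damping, the number of local minimizers grows at least like a power of $1/\zeta$. Already for one actuator, some of them are about ten percent worse than the optimum. The construction in the proof of Theorem \ref{theorem: packing}(c) avoids a search whenever a densest lattice is known.

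Our setting differs from that of \cite{cheung}, where the actuators are bounded, the state weight is of trace class and the weight in the trace is fixed. Theorem \ref{theorem: nonuniqueness} is therefore not a counterexample to the statements made there. It shows that, for the worst-case beam problem, no fixed penalty yields uniqueness at all small values of the damping.

Theorem \ref{theorem: decoupling} applies to any structure whose modal data satisfy its hypotheses, but the arithmetic conclusions use the sinusoidal mode shapes of the hinged beam. We have not treated other boundary conditions or averaged initial states. We also have not determined the limit points of the exact minimizers when $m\ge2$ or $\nu\ne2$.

\end{document}
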